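# Two groups can be harder than one in groupwise dimension reduction

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a regression mean that is a sum of unknown functions, each depending on a few linear combinations of one group of covariates. We ask whether the subspaces of such a sum are harder to estimate than that of its hardest term. We assume non-degenerate links of Hölder smoothness $s>1$ and sub-Gaussian errors. The covariate density is unknown and bounded away from zero and infinity on a product of balls, but need not be smooth. Let $d$ be the largest structural dimension. When $d>2s$, we prove that the minimax rate is $n^{-s/d+o(1)}$ if and only if at least two groups have dimension $d$. With only one such group, or with independent groups, a polynomially faster rate is attainable. The lower bound holds under arbitrarily weak dependence between the groups, and rests on matching two mixtures on all trees of bounded size. When $d<2s$ and the error variance is bounded away from zero, we attain the semiparametric efficiency bound without modelling that variance.

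*Keywords*: Additive model; Central mean subspace; Groupwise dimension reduction; Minimax rate; Random graph; Semiparametric efficiency

## 1. Introduction

The central mean subspace is spanned by the linear combinations of the covariates on which a regression mean depends (Cook and Li, 2002). When the covariates fall into known groups, it is natural to reduce each group separately (Li *et al.*, 2010; Wang *et al.*, 2015). Ma and Zhu (2014) derived the efficient score for a single group; see also Luo *et al.* (2014). They closed by proposing a study of the groupwise model in which the contributions of the groups are added.

Experience with additive models suggests that adding groups should cost little. An additive function can be estimated at the rate of its hardest component (Stone, 1985), and often each component can be estimated as well as if the others were known (Horowitz *et al.*, 2006). Under smoothness assumptions, finite dimensional parameters in additive models can be estimated efficiently (Yu *et al.*, 2011; Cheng *et al.*, 2014).

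Less is known when the dimension is large relative to the smoothness. A finite efficiency bound need not be attainable (Ritov and Bickel, 1990), and Robins *et al.* (2009) obtained polynomial lower bounds by perturbing nuisance functions independently in small cells. For one group with a twice differentiable link, Dalalyan *et al.* (2008) reached, up to logarithms, the root-$n$ rate for $d\le4$ and the rate $n^{-2/d}$ for larger $d$. We know of no work that asks whether several groups can force a slower rate than any one of them.

We show that they can. Suppose that the links have smoothness $s>1$ and that the covariate density is only known to be bounded above and below. One group of dimension $d>2s$ permits the exponent $(s+1)/(d+2)$. With two such groups the minimax exponent is exactly $s/d$, which is smaller, and further groups of dimension at most $d$ do not lower it again.

The main contribution is the lower bound. Cell-by-cell arguments do not apply directly, because each observation ties a cell of one group to a cell of another. We treat the sample as a sparse graph and construct two priors that agree on all its components. The construction adapts an idea that Erdős *et al.* (1979) used to prove the independence of connected subgraph densities.

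Section 2 gives the model and treats efficient estimation. Section 3 contains the results on rates, and Section 4 is a discussion. Regularity conditions and proofs are in Appendix A.

## 2. Groupwise formulation and efficient estimation

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(\mathbf x_1,\ldots,\mathbf x_k)$, $\mathbf x_l\in\mathbb R^{p_l}$ and

$$
Y=\mu_{\beta,m}(\mathbf x)+\varepsilon,\qquad \mu_{\beta,m}(\mathbf x)=\sum_{l=1}^k m_l(\beta_l^{\rm T}\mathbf x_l),\qquad E(\varepsilon\mid\mathbf x)=0. \tag{1}
$$

Here $\beta_l$ has $d_l$ orthonormal columns, $1\le d_l<p_l$. We order the groups so that $d_1\ge d_2\ge\cdots$, and set $d_2=0$ if $k=1$. Write $\mathbf u_l=\beta_l^{\rm T}\mathbf x_l$. With $\|\cdot\|$ the operator norm, the losses are

$$
\rho_l(\tilde\beta,\beta)=\|\tilde\beta_l\tilde\beta_l^{\rm T}-\beta_l\beta_l^{\rm T}\|,\qquad \rho=\max_l\rho_l .
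$$

Let $\mathcal M(L)$ be the set of laws satisfying conditions 1–3 in Appendix A. These require a covariate density between $1/L$ and $L$ on a product of balls, non-degenerate links of Hölder smoothness $s>1$, and sub-Gaussian errors. The dimensions, $s$ and $L$ are fixed and known.

Complete $\beta_l$ to an orthogonal matrix $(\beta_l,\alpha_l)$. A nearby subspace is spanned by $\beta_l+\alpha_l\Theta_l$ for a unique $\Theta_l$. Stack the vectors ${\rm vec}(\Theta_l)$ into $\vartheta$, so that the truth is $\vartheta=0$. Similarly stack the vectors ${\rm vec}\{\alpha_l^{\rm T}\mathbf x_l\nabla m_l(\mathbf u_l)^{\rm T}\}$ into $\mathbf z$.

Suppose that $w(\mathbf x)=1/E(\varepsilon^2\mid\mathbf x)$ is bounded. Let $\mathbf z^*$ be the residual from projecting $\mathbf z$, in $L^2(w\,{\rm d}P)$, on the additive functions $\sum_l g_l(\mathbf u_l)$. The efficient score and information are

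$$
\mathbf S_{\rm eff}=\varepsilon\,w(\mathbf x)\,\mathbf z^*,\qquad \mathcal I=E(w\,\mathbf z^*\mathbf z^{*\rm T}). \tag{2}
$$

This is an instance of the bound of Ai and Chen (2003), and for $k=1$ it is the score of Ma and Zhu (2014). With normal errors it can be seen directly: the submodel with links $m_l-\vartheta^{\rm T}g_l$ has score $\varepsilon w(\mathbf z-\sum_l g_l)$.

When $d_1<2s$, the following estimator attains the bound.

*Step 1*: on the first $\lceil n/\log n\rceil$ observations, compute the estimator $\tilde\beta$ of theorem 3 below. Holding it fixed, fit links $\tilde m_l$ by least squares over the Hölder balls.

*Step 2*: on the same observations, estimate $E(Y^2\mid\mathbf x)$ by a universally consistent nearest neighbour rule (Stone, 1977). Subtract $\mu_{\tilde\beta,\tilde m}^2$, truncate to $[1/L,L]$ and call the reciprocal $\hat w$.

*Step 3*: take $h=n^{-a}$ with $1/(2s)<a<1/d_1$, and divide each $\mathbb R^{d_l}$ into cubes of side $h$. Keep a remaining observation if every $\tilde{\mathbf u}_l=\tilde\beta_l^{\rm T}\mathbf x_l$ falls in a cube contained in the ball of radius $1-1/\log n$.

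*Step 4*: form $\tilde{\mathbf z}$ from the pilot estimates. With weights $\hat w$, regress $Y$ on $\tilde{\mathbf z}$ and on piecewise polynomials of degree less than $s$ in each $\tilde{\mathbf u}_l$. Arrange the coefficients of $\tilde{\mathbf z}$ into matrices $\hat\Theta_l$ and report the spans of $\tilde\beta_l+\tilde\alpha_l\hat\Theta_l$.

**Theorem 1.** Fix a law in $\mathcal M(L)$ with $E(\varepsilon^2\mid\mathbf x)\ge1/L$, and let $d_1<2s$. Then $\mathcal I$ is non-singular, and the coordinate $\hat\vartheta$ of the reported subspaces satisfies $\sqrt n\,\hat\vartheta\to N(0,\mathcal I^{-1})$ in distribution.

*Remark 1.* Step 4 is series regression in the manner of Donald and Newey (1994). Neither $w$ nor the covariate density has to be continuous. The convergence is at a fixed law, so it does not remove the practical difficulty of estimating $w$ that Ma and Zhu (2014) emphasized.

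## 3. Rates of convergence for large groups

### 3.1. The cost of a second group

**Theorem 2.** Let $k\ge2$. Fix a law in $\mathcal M(L')$, $L'<L$, with standard normal errors and covariate density $f_0$. Fix any group $l_0$, any $\eta>0$ and any $\gamma>s/d_2$. Let $\mathcal N$ consist of the laws in $\mathcal M(L)$ that have standard normal errors, a density $f$ with $|f/f_0-1|\le\eta$, and the same subspaces as the fixed law in all groups except $l_0$. Then every estimator satisfies

$$
\liminf_{n\to\infty}\ \sup_{\mathcal N}\ {\rm pr}\{\rho_{l_0}(\hat\beta,\beta)>n^{-\gamma}\}\ge\tfrac12 .
$$

*Remark 2.* The group $l_0$ is arbitrary. Two groups of dimension greater than $2s$ therefore prevent uniformly root-$n$ estimation of the direction of a third, single-index, group. This holds even when their own subspaces and the error law are known.

*Remark 3.* The idea is as follows. Divide the index spaces of two groups into slightly more than $n$ cells each, and regard an observation as an edge between its two cells. With one group, differencing two observations in a cell removes the level of the link there. With two groups, both links are removed only by an alternating sum around a cycle. The graph has many edges that share a cell, but with high probability it has no cycle.

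The absence of cycles is not itself a proof. The links are chosen before the sample is drawn, so an estimator can remove them by averaging, and with independent groups it does. Lemma 1 shows that weak unknown dependence defeats every such attempt.

### 3.2. An attainable rate

Define

$$
\gamma_0=\min\left\{\frac12,\ \frac{s+1}{d_1+\max(2,\,d_2/s)}\right\}. \tag{3}
$$

**Theorem 3.** For every $k\ge1$ there is an estimator such that

$$
\sup_{\mathcal M(L)}{\rm pr}\{\rho(\hat\beta,\beta)>n^{-\gamma_0}\log^2n\}\to0 .
$$

*Remark 4.* The proof combines tests between convex sets (Birgé, 1983), a small ball argument (Mendelson, 2015) and comparisons of close pairs (Robins *et al.*, 2008; Shen *et al.*, 2020), corrected by polynomials on a larger scale. We claim no novelty for these devices. The case $k=1$ serves here only as a benchmark.

### 3.3. The minimax exponent

Let $\gamma^*$ be the supremum of those $\gamma$ for which some estimator has $\sup_{\mathcal M(L)}{\rm pr}(\rho>n^{-\gamma})\to0$. Take $L$ large enough that a law as in theorem 2 exists.

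**Corollary 1.** Under conditions 1–3 the following statements hold.

(a) If $d_1=d_2=d$, then $\gamma^*=\min(1/2,s/d)$, whatever the number of groups.

(b) If $d_1>2s$ and $d_2<d_1$, then $\gamma^*\ge\gamma_0>s/d_1$.

(c) In the submodel with independent groups, the subspace of group $l$ can be estimated with exponent $\min\{1/2,(s+1)/(d_l+2)\}$.

*Proof.* Rotating one subspace by $o(n^{-1/2})$ under normal errors gives a Kullback–Leibler divergence tending to zero, so $\gamma^*\le1/2$. Since $(s+1)/(d+d/s)=s/d$, part (a) follows from theorems 2 and 3. In part (b), $\max(2,d_2/s)<d_1/s$, which gives $\gamma_0>s/d_1$. In part (c), $(\mathbf x_l,Y)$ follows a one-group model with a larger $L$, because the other terms contribute a constant and bounded centred noise. Theorem 3 then applies with $k=1$. ∎

For example, let $s=2$. One six-dimensional group, or several independent ones, can be estimated with exponent $3/8$. Two such groups have exponent exactly $1/3$, even if the joint density is known to be within 1% of uniform.

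## 4. Discussion

The principle that an additive model is no harder than its hardest term can thus fail for its finite dimensional parameters. The mechanism is not confined to indices. The proof of theorem 2 uses $s>1$ only to control the movement of an index inside a perturbed link. It therefore also gives the lower bound $n^{-s/d_2-o(1)}$, for every $s>0$, for the coefficient of a bounded regressor in a partially linear additive model.

Several questions remain. When $d_1>2s$ and $d_2<d_1$, our bounds do not meet, and we have not shown that exponent (3) is optimal. Lemma 1 is not constructive, so it does not quantify the factor $n^{o(1)}$. The least favourable densities are rough, and smoothness assumptions on the design could change the rate. Finally, the estimator of theorem 3 establishes what is statistically possible and is not meant as a practical algorithm.

## Appendix A

Positive constants $c$ and $C$ may change between occurrences. We write $P_n$ for the empirical measure.

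### A.1. List of regularity conditions

*Condition 1.* Each $\mathbf x_l$ lies in the unit ball of $\mathbb R^{p_l}$. The density $f$ of $\mathbf x$ with respect to the uniform law on the product of these balls satisfies $1/L\le f\le L$.

*Condition 2.* The derivatives of $m_l:\mathbb R^{d_l}\to\mathbb R$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$ in Euclidean norm. The last is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. For every unit vector $\mathbf a$, $\max_{|\mathbf u|\le1/2}|\mathbf a^{\rm T}\nabla m_l(\mathbf u)|\ge1/L$.

*Condition 3.* $E\{\exp(t\varepsilon)\mid\mathbf x\}\le\exp(Lt^2/2)$ for all real $t$.

### A.2. Matching on trees

**Configurations.** A *site* is an element of the disjoint union $\mathbb Z^{d_1}\sqcup\mathbb Z^{d_2}$. Put $N_l=\{-1,0,1,2\}^{d_l}$ and $N=N_1\sqcup N_2$. An *edge* $e=(a_1,a_2)\in\mathbb Z^{d_1}\times\mathbb Z^{d_2}$ covers the sites $(a_1+N_1)\sqcup(a_2+N_2)$. For a function $\xi$ on sites, $\xi_e$ is its restriction to these sites, indexed by $N$.

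Let $T=(e_1,\ldots,e_j)$ be a list of edges, with repetition allowed. Its *$l$-clusters* are the classes of the equivalence relation on $\{1,\ldots,j\}$ generated by covering a common site of the $l$th lattice. Form the bipartite multigraph whose vertices are the clusters and in which $i$ joins its 1-cluster to its 2-cluster. Call $T$ a *tree* if this multigraph is a tree.

We use one property of trees. Given any values on the edges, there are values on the vertices whose sum at the two ends of each edge is the given value. To find them, assign zero to a root and proceed outwards.

**Moments.** Fix integers $J$ and $D$. Let $\mathbf 1_1,\mathbf 1_2\in\mathbb R^N$ be the indicators of $N_1,N_2$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^N$ of degree at most $D$ that are invariant under translation along $\mathbf 1_1-\mathbf 1_2$. For $v\in\mathbb R^N$ and $y=(y^0,y^1)\in\mathbb R\times\mathbb R^N$, put

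$$
r(v,y)=y^0+v^{\rm T}y^1,\qquad H_t(v,y)=v+t\,r(v,y)\mathbf 1_1 .
$$

Let $\mathcal O$ be the finite dimensional algebra of polynomials in $y$ modulo monomials of degree greater than $D$. Thus $\mathcal O^{\otimes j}$ consists of polynomials in $y_1,\ldots,y_j$, with terms of degree greater than $D$ in any one $y_i$ discarded.

A *scheme* with labels $[Q]=\{1,\ldots,Q\}$ is a triple $\omega=(\pi,b,F)$, where $\pi,b\in\mathbb R^Q$ and $F:[Q]^N\to\mathcal O$. No positivity is required yet. For a tree $T$ and $P_1,\ldots,P_j\in\mathcal P$, define

$$
\Phi_t(\omega;T,P)=\sum_{\xi}\ \prod_a\pi(\xi_a)\prod_{i=1}^jF(\xi_{e_i};y_i)\,P_i[H_t\{b(\xi_{e_i}),y_i\}]\ \in\mathcal O^{\otimes j}. \tag{4}
$$

Here $a$ runs over the covered sites, $\xi$ runs over their labellings by $[Q]$, and $b$ acts coordinatewise.

**Lemma 1.** For every $J$, $D$ and $\eta>0$ there are $t>0$ and schemes $\omega,\omega'$ with the following properties. The weights $\pi,\pi'$ are probability vectors. All constant terms of $F$ and $F'$ are within $\eta$ of 1. For every tree with at most $J$ edges and all $P_i\in\mathcal P$,

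$$
\Phi_t(\omega;T,P)=\Phi_0(\omega';T,P).
$$

*Proof.* Expression (4) is multilinear in the $P_i$. It depends on $T$ only through the coincidences among the covered sites, and there are finitely many such patterns. Collect its values over these patterns and over a basis of $\mathcal P$, together with the extra coordinate $\sum_q\pi(q)$, in a finite dimensional vector $\Phi_t(\omega)$. For each $Q$ this is a polynomial in $(t,\omega)$. Let $V$ be the linear span of all $\Phi_0(\omega)$, over all $Q$ and $\omega$.

*Step 1: $\Phi_t(\omega)\in V$ for all $t$ and $\omega$.* Taking $F=0$ shows that the direction of the extra coordinate belongs to $V$. It therefore suffices to treat separately the coordinates of trees with $j$ edges and $\nu$ covered sites.

Let $\lambda=(\lambda_1,\ldots,\lambda_j)$ with $\lambda_i\in[\nu]^N$, let $q\in\mathcal O^{\otimes j}$ and let $b\in\mathbb R^\nu$. Define a vector $\Psi_t(\lambda,q,b)$ whose coordinate at such a tree is

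$$
\sum_{\sigma,\xi}q(y_{\sigma(1)},\ldots,y_{\sigma(j)})\prod_{i=1}^jP_{\sigma(i)}[H_t\{b(\lambda_i),y_{\sigma(i)}\}], \tag{5}
$$

and whose other coordinates are zero. The sum is over permutations $\sigma$ of $[j]$ and bijections $\xi$ from the covered sites to $[\nu]$ such that $\xi_{e_{\sigma(i)}}=\lambda_i$ for all $i$.

Given any bijection to $[\nu]$, each labelling by $[Q]$ factors uniquely through it. Hence the part of $\Phi_t(\pi,b,F)$ under consideration equals

$$
\frac1{\nu!\,j!}\sum_{\chi:[\nu]\to[Q]}\ \prod_{a=1}^{\nu}\pi\{\chi(a)\}\sum_\lambda\Psi_t\Big(\lambda,\ \bigotimes_{i}F(\chi\circ\lambda_i),\ b\circ\chi\Big).
$$

So it is enough to show that every $\Psi_t(\lambda,q,b)$ is in $V$.

Consider $t=0$ and $q=q_1\otimes\cdots\otimes q_j$. Take $Q=\nu$ and $F=\sum_i\zeta_iq_i1_{\{\lambda_i\}}$. Then $\Psi_0(\lambda,q,b)$ is the coefficient of $\pi(1)\cdots\pi(\nu)\zeta_1\cdots\zeta_j$ in $\Phi_0(\pi,b,F)$. A polynomial with values in $V$ has its coefficients in $V$. By linearity, $\Psi_0(\lambda,q,b)\in V$ for every $q$, and so are all its derivatives in $b$.

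For general $t$, we may assume that the sum (5) is non-empty for some tree. Since $\xi$ is bijective, it identifies $[\nu]$ with the sites of that tree. The property of trees noted above gives $S:[\nu]\to\mathcal O^{\otimes j}$ such that

$$
S(\lambda_i)=S_i'\mathbf 1_1+S_i''\mathbf 1_2,\qquad S_i'+S_i''=r\{b(\lambda_i),y_i\}\qquad(i=1,\ldots,j).
$$

These equations involve only $\lambda$ and $b$, so the same $S$ serves for every term of every coordinate, with its arguments permuted by $\sigma$. By the invariance of $\mathcal P$,

$$
P[H_t\{b(\lambda_i),y_i\}]=P\{(b+tS)(\lambda_i)\}\qquad(P\in\mathcal P).
$$

Taylor's formula for polynomials now gives the finite sum

$$
\Psi_t(\lambda,q,b)=\sum_{\alpha}\frac{t^{|\alpha|}}{\alpha!}\,\partial_{b'}^{\alpha}\Psi_0(\lambda,qS^\alpha,b')\Big|_{b'=b},
$$

which belongs to $V$.

*Step 2: for some $Q$, the differential of $\Phi_0$ maps onto $V$ at a dense set of schemes.* Define the direct sum of two schemes on the disjoint union of their labels, setting $F=0$ on patterns that use labels from both. Trees are connected, so

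$$
\Phi_0(\omega_1\oplus\omega_2)=\Phi_0(\omega_1)+\Phi_0(\omega_2).
$$

The ranges of all differentials of $\Phi_0$ together span $V$. Indeed, a linear functional that annihilates them is constant on the image of $\Phi_0$ for each $Q$, and that image contains zero. Choose finitely many schemes whose differentials have ranges spanning $V$. At their direct sum the differential is onto. Some Jacobian minor of order $\dim V$ is therefore a non-zero polynomial, and it is non-zero on a dense set.

*Step 3.* Choose $\omega$ in this dense set and close to the scheme with $\pi=1/Q$, $b=0$ and $F=1$. By the implicit function theorem, $\Phi_0$ maps every neighbourhood of $\omega$ onto a neighbourhood of $\Phi_0(\omega)$ in $V$. By step 1, $\Phi_t(\omega)$ stays in $V$ as $t\to0$. For small $t>0$ it thus equals $\Phi_0(\omega')$ with $\omega'$ close to $\omega$.

The weights of both schemes are positive and have the same sum. Dividing them by this sum multiplies both sides of each identity by the same factor. ∎

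### A.3. Proof of theorem 2

Let $(\beta,m)$ be the parameters of the fixed law and write $\mu=\mu_{\beta,m}$. Decrease $\eta$ if necessary, so that $\eta<1$ and $|f/f_0-1|\le\eta$ implies condition 1. Choose $\tau>0$ with $(1+\tau)s/d_2+2\tau<\gamma$. Apply lemma 1 with $J>1/\tau$, $D\ge3/\tau$ and tolerance $\eta/4$. The resulting $t,\omega,\omega'$ do not depend on $n$. Put

$$
h_l=n^{-(1+\tau)/d_l}\quad(l=1,2),\qquad A=h_2^sn^{-\tau},\qquad\delta=An^{-\tau}.
$$

Obtain $\beta^\dagger$ by rotating one column of $\beta_{l_0}$ through the angle $\delta$ towards a direction orthogonal to $\beta_{l_0}$. Then $\rho_{l_0}(\beta^\dagger,\beta)=\sin\delta>2n^{-\gamma}$ for large $n$.

**The perturbations.** Let $\psi_l$ be smooth, supported in $(-1,1)^{d_l}$, and such that its integer translates sum to 1. Assign to $\mathbf x$ the edge $e(\mathbf x)=(\lfloor\mathbf u_1/h_1\rfloor,\lfloor\mathbf u_2/h_2\rfloor)$, always computed from $\beta$. Let $B(\mathbf x)\in\mathbb R^N$ list the values $\psi_l(\mathbf u_l/h_l-a)$ at the covered sites $a$. Define $B^\dagger(\mathbf x)$ at the same sites using the indices of $\beta^\dagger$.

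Since $\delta/h_l\le n^{-\tau}$, the covered sites include all non-zero translates in both cases. In particular $B^{\rm T}\mathbf 1_1=B^{\rm T}\mathbf 1_2=1$. Set

$$
y(\mathbf x)=t^{-1}\left(\frac{\mu_{\beta^\dagger,m}(\mathbf x)-\mu(\mathbf x)}A,\ B^\dagger(\mathbf x)-B(\mathbf x)\right),
$$

which is $O(n^{-\tau})$ uniformly in $\mathbf x$.

For a labelling $\xi$ of the finitely many sites that can be covered, take the subspaces $\beta^\dagger$, the density

$$
f_\xi(\mathbf x)=f_0(\mathbf x)F\{\xi_{e(\mathbf x)};y(\mathbf x)\}/Z_\xi ,
$$

and, for $l=1,2$, the links

$$
m_l(\mathbf u)+A\sum_ab(\xi_a)\psi_l(\mathbf u/h_l-a).
$$

Here $Z_\xi$ normalizes the density, and $F$ is evaluated through its representative of degree at most $D$. The perturbations of the links have Hölder norm $O(n^{-\tau})$, and $|f_\xi/f_0-1|\le\eta$. With standard normal errors these laws are in $\mathcal N$ for large $n$. Their regression function is

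$$
\mu(\mathbf x)+A\,B(\mathbf x)^{\rm T}H_t\{b(\xi_{e(\mathbf x)}),y(\mathbf x)\}.
$$

Give $\xi$ prior probability proportional to $Z_\xi^n\prod_a\pi(\xi_a)$. The factor $Z_\xi^n$ cancels the normalization in the likelihood. With $\phi$ the standard normal density, the mixture density of the sample is proportional to

$$
\prod_if_0(\mathbf x_i)\phi\{Y_i-\mu(\mathbf x_i)\}\ \times\ E_\pi\prod_iF(\xi_{e_i};y_i)\,\Lambda_i[H_t\{b(\xi_{e_i}),y_i\}]. \tag{6}
$$

Here $e_i=e(\mathbf x_i)$, $y_i=y(\mathbf x_i)$, the labels are independent under $E_\pi$, and

$$
\Lambda_i(v)=\frac{\phi\{Y_i-\mu(\mathbf x_i)-AB(\mathbf x_i)^{\rm T}v\}}{\phi\{Y_i-\mu(\mathbf x_i)\}} .
$$

Construct a second mixture in the same way from $\omega'$ and the subspaces $\beta$, keeping the functions $e(\cdot)$ and $y(\cdot)$. Its density is proportional to expression (6) with $(\omega,t)$ replaced by $(\omega',0)$.

**The sample is a forest.** Let $\mathcal G$ be the event that every component of $(e_1,\ldots,e_n)$ is a tree with at most $J$ edges and that $\max_i|Y_i-\mu(\mathbf x_i)|\le\log n$.

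Under each law above, $(\mathbf u_1,\mathbf u_2)$ has a uniformly bounded density. Hence $j\le J+1$ given observations form $j_1$ 1-clusters and $j_2$ 2-clusters with probability

$$
O\{n^{-(1+\tau)(2j-j_1-j_2)}\}.
$$

For a connected configuration $j_1+j_2\le j+1$, with equality only for a tree. A component with more than $J$ edges contains $J+1$ observations that are connected by themselves. The expected number of such sets is $O(n^{1-\tau J})=o(1)$. The expected number of connected non-trees with $j\le J$ edges is $O(n^{-\tau j})=o(1)$. With the normal tail bound, this shows that $\mathcal G$ has probability tending to 1 under both mixtures.

**Comparison.** On $\mathcal G$, the expectation in expression (6) factorizes over the components, and each factor is bounded below by a positive constant. Replace $\Lambda_i$ by its Taylor polynomial $P_i$ of degree $D$. On bounded sets the error is $O\{(A\log n)^{D+1}\}=O(n^{-3})$.

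Since $B^{\rm T}(\mathbf 1_1-\mathbf 1_2)=0$, the $P_i$ lie in a bounded subset of $\mathcal P$. By lemma 1, the resulting factors of the two mixtures differ only by monomials of degree greater than $D$ in some $y_i$. These also contribute $O(n^{-3})$.

There are at most $n$ components, so the two unnormalized densities have ratio $1+O(n^{-2})$ uniformly on $\mathcal G$. Both mixtures give $\mathcal G$ probability tending to 1, so the ratio of their normalizing constants tends to 1. Their total variation distance therefore tends to zero. No estimate is within $n^{-\gamma}$ of both $\beta$ and $\beta^\dagger$, and the theorem follows. ∎

### A.4. Proof of theorem 3

We use two standard facts.

- A Hölder ball on a bounded subset of $\mathbb R^d$ has a supremum norm $r$-net of logarithmic size $O(r^{-d/s})$ (van der Vaart and Wellner, 1996).
- A polynomial of bounded degree on the unit cube, and its gradient, are bounded by a constant times the supremum of its absolute value over any subset of measure at least $1/2$. This is the Remez inequality (Brudnyi and Ganzburg, 1973).

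All bounds below are uniform over $\mathcal M(L)$.

*Step 1: the estimator.* The admissible links are precompact in $C^1$ on the unit ball. Cover them by finitely many $C^1$ balls of radius $1/(2L)$ with admissible centres, and intersect these with the Hölder ball. The resulting sets are convex, and their members satisfy condition 2 with $2L$.

Take also a $1/n$-net of the matrices $\beta$. Each choice of a net point and of one convex set per group gives a convex set of mean vectors in $\mathbb R^n$. There are $n^{O(1)}$ such sets. For each pair at positive distance, choose a unit vector $\mathbf a$ along which they are separated by that distance. Let $\hat\beta$ be the net point of a mean vector $\hat{\boldsymbol\mu}$ in their union that minimizes $\max_{\mathbf a}|\mathbf a^{\rm T}(\mathbf Y-\hat{\boldsymbol\mu})|$ to within 1.

The vectors $\mathbf a$ depend only on the covariates. By condition 3, $\max_{\mathbf a}|\mathbf a^{\rm T}\boldsymbol\varepsilon|\le C\sqrt{\log n}$ with probability tending to 1. The true mean vector is within $O(n^{-1/2})$ of one of the sets, and that set is then within $C\sqrt{\log n}$ of the selected one. Consequently there are links $m,\tilde m$ satisfying condition 2 with $2L$, not necessarily the true links, such that with $\tilde\beta=\hat\beta$

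$$
\sum_i\Delta(\mathbf x_i)^2\le C\log n,\qquad\Delta=\mu_{\beta,m}-\mu_{\tilde\beta,\tilde m}. \tag{7}
$$

It remains to bound $\rho=\rho(\tilde\beta,\beta)$ simultaneously for all $(m,\tilde m,\tilde\beta)$ that satisfy inequality (7).

*Step 2: a first bound.* Choose $l$ with $\rho_l=\rho$, and a unit vector $\mathbf e\perp\beta_l$ with $|\tilde\beta_l^{\rm T}\mathbf e|=\rho$. By condition 2 there is a ball $U\subset\{|\mathbf x_l|\le3/4\}$ of fixed radius on which the derivative of $\Delta$ along $\mathbf e$ has constant sign and

$$
|\partial_{\mathbf e}\Delta|\ge c\rho. \tag{8}
$$

Within $U$, the set $\{|\Delta|\le c_0\rho\}$ meets each line parallel to $\mathbf e$ in length $O(c_0)$. For a small constant $c_0$, Fubini's theorem and condition 1 give $P(|\Delta|>c_0\rho)\ge c$.

Put $R=(\log n/n)^{1/d_1}$ and $r_n=R^s+n^{-1/2}\log n$. The functions $\Delta$ have an $R^s$-net of logarithmic size $O(n/\log n)$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each member of the net. With probability tending to 1, uniformly in $\Delta$,

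$$
P(|\Delta|>3r_n)\le P_n(|\Delta|>r_n)+o(1).
$$

Under inequality (7) the right-hand side is $o(1)$. Hence $\rho\le Cr_n$. This proves the theorem when $d_1\le2s$ or $d_1=d_2$.

*Step 3: one largest group.* Suppose that $\kappa=\max(2,d_2/s)<d_1/s$. We already know that $\rho\le CR^s$. Put $\delta=n^{-\gamma_0}\log^2n$, which is $o(R^s)$. Choose $g\asymp\delta R^{1-s}/\log n$ with $R/g$ an integer, and let $M=n^2g^{d_1}$. Direct calculation gives

$$
M\delta^\kappa\ge\log^2n,\qquad M\le n^{1-c},\qquad gR^{s-1}=o(\delta). \tag{9}
$$

We exclude each of the $O(\log n)$ shells $r\le\rho\le2r$, where $r=2^j\delta\le CR^s$.

Rotate the basis $\tilde\beta_1$, and $\tilde m_1$ with it, so that $\|\tilde\beta_1-\beta_1\|\le2\rho$. Write $\Delta=q(\mathbf u_1)+\Gamma(\mathbf x)$, where $q=m_1-\tilde m_1$ and

$$
\Gamma(\mathbf x)=\{\tilde m_1(\beta_1^{\rm T}\mathbf x_1)-\tilde m_1(\tilde\beta_1^{\rm T}\mathbf x_1)\}+G(\mathbf x_2,\ldots,\mathbf x_k).
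$$

The terms in braces, divided by $r$, form a bounded equicontinuous family. For any fixed $c_1>0$, the functions $\Gamma$ in the shell therefore have a $c_1r/8$-net, drawn from the shell, of logarithmic size $O(1+r^{-d_2/s})=o(M)$. Fix a member $\Gamma_0$ of this net.

Extend the sample to an infinite sequence and take two consecutive blocks with independent Poisson sizes of mean $n/3$. With probability tending to 1 they lie within the original sample. Consider the grid cubes of side $R$ inside $\{|\mathbf u_1|\le0.9\}$, each divided into small cubes of side $g$. Call a large cube $K$ *successful* if both of the following hold.

(i) One of its small cubes contains exactly two points $\mathbf x,\mathbf x'$ of the first block, and $|\Gamma_0(\mathbf x)-\Gamma_0(\mathbf x')|>c_1r$.

(ii) For every polynomial $p$ of degree less than $s$ with $\max_K|\nabla p|>C_2R^{s-1}$, some point of the second block in $K$ has $|p(\mathbf u_1)+\Gamma_0(\mathbf x)|>C_1R^s$.

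Here $C_1$ is a large constant and $C_2$ is large relative to $C_1$.

For (i), note that $\Gamma_0$ satisfies inequality (8) for its own $l$, $\mathbf e$ and $U$, and that moving along $\mathbf e$ leaves $\mathbf u_1$ unchanged. The pairs that share a small cube and have $\mathbf x_l\in U$ have Lebesgue measure at least $cg^{d_1}$. Those among them with $|\Gamma_0(\mathbf x)-\Gamma_0(\mathbf x')|\le c_1r$ have measure at most $Cc_1g^{d_1}$. Fix $c_1$ small. Since $ng^{d_1}\to0$, the probabilities that individual small cubes meet requirement (i) sum to at least $cM$. Within one large cube these events are independent and their probabilities sum to $O(MR^{d_1})=o(1)$. Hence the probabilities of (i), summed over large cubes, also total at least $cM$.

For (ii), the Remez inequality shows that, for any such $p$ and any constant $a$, we have $|p+a|>2C_1R^s$ on at least half of $K$. Now $\Gamma_0$ is within $O(R^s)$ of a function of $(\mathbf x_2,\ldots,\mathbf x_k)$. By condition 1, the set $\{|p+\Gamma_0|>C_1R^s\}$ has conditional probability at least $c$ given $\mathbf u_1\in K$. As $p$ varies these sets have bounded Vapnik–Chervonenkis dimension, and the number of second-block points in $K$ has mean at least $c\log n$. The uniform law of large numbers for such classes gives (ii) probability at least $1/2$.

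The two blocks are independent, and so are different large cubes. By Chernoff's bound there are at least $cM$ successful cubes, except with probability $\exp(-cM)$. A union bound makes this true for all net members and all shells.

Now take any $\Delta$ in the shell, its nearest $\Gamma_0$, and a successful cube. Let $p$ be the Taylor polynomial of $q$ there, so that $|\Delta-p-\Gamma_0|\le C_1R^s/2$. If $\max_K|\nabla p|>C_2R^{s-1}$, property (ii) gives an observation with $|\Delta|\ge C_1R^s/2$. Otherwise $|\nabla q|\le CR^{s-1}$ on $K$. Then $q$ changes by $o(\delta)$ across the pair in (i), and one member of the pair has $|\Delta|\ge c_1r/4$.

In either case the cube contains an observation with $|\Delta|\ge c\delta$. By expression (9),

$$
\sum_i\Delta(\mathbf x_i)^2\ge cM\delta^2\ge c\log^2n,
$$

which contradicts inequality (7). Hence $\rho\le\delta$. ∎

### A.5. Proof of theorem 1

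Under the uniform law, $\mathbf z$ is orthogonal to all additive functions of the indices, and its covariance is non-singular by condition 2. The norm of $L^2(w\,{\rm d}P)$ is equivalent to the $L^2$ norm of that law. Thus $\mathcal I$ is non-singular.

**Pilot estimates.** Theorem 3 gives $\rho(\tilde\beta,\beta)=O_p(n^{-1/2}\log^3n)$. For the analysis, rotate the pilot bases, with their links and grids, so that $(\tilde\beta_l,\tilde\alpha_l)$ is within this order of $(\beta_l,\alpha_l)$. The reported subspaces do not change.

Uniform concentration of the least squares criterion over an $n^{-1/4}$-net, which has logarithmic size $O(n^{1/2})$, shows that $\mu_{\tilde\beta,\tilde m}$ has $L^2$ error $O_p(n^{-c})$. The groups are independent under the uniform law, so the same holds for each component up to a constant. Interpolation with the Hölder bound gives a uniform error $O_p(n^{-c})$ for the gradients, with a smaller $c$. Also $\hat w\to w$ in $L^2(P)$ in probability.

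Condition on the pilot sample, and let $P_n$ refer to the other observations. Let $\mathcal T$ be the region kept in step 3 and $W=\hat w1_{\mathcal T}$. Let $\mathcal V$ be the space of additive piecewise polynomials. Write the true subspaces as the spans of $\tilde\beta_l+\tilde\alpha_l\Theta_l^0$, with stacked coordinate $\theta^0$. Taylor expansion, with $s>1$ and $h^s=o(n^{-1/2})$, gives uniformly on $\mathcal T$

$$
\mu_{\beta,m}=\tilde{\mathbf z}^{\rm T}\theta^0+g^0+o_p(n^{-1/2}),\qquad g^0\in\mathcal V. \tag{10}
$$

**The projection.** Let $\hat\Pi$ be the projection on $\mathcal V$ in $L^2(W{\rm d}P_n)$, and put $\hat{\mathbf z}=\tilde{\mathbf z}-\hat\Pi\tilde{\mathbf z}$. We claim that

$$
P_nW|\hat{\mathbf z}-\mathbf z^*|^2=o_p(1). \tag{11}
$$

The function $\mathbf z-\mathbf z^*$ is an $L^2$ limit of smooth additive functions of the indices, each of which is uniformly approximated by $\mathcal V$ on $\mathcal T$. Since $\tilde{\mathbf z}\to\mathbf z$ uniformly, it suffices to show that $P_nW|\hat\Pi\mathbf z^*|^2=o_p(1)$.

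The region $\mathcal T$ is a product. By centring components under the uniform law on it, any $g\in\mathcal V$ can be written on $\mathcal T$ as $\sum_lg_l(\tilde{\mathbf u}_l)$ with $\sum_lPg_l^2\le C\,PWg^2$, where $g_l$ vanishes off the retained cubes. The index densities on those cubes are at least $(\log n)^{-C}$. Therefore

$$
\sup_{\mathcal T}g^2\le h^{-d_1}(\log n)^C\,PWg^2\le n^{1-c}PWg^2. \tag{12}
$$

The matrix Chernoff inequality (Tropp, 2012) then gives $P_nWg^2\ge PWg^2/2$ for all $g\in\mathcal V$, with probability tending to 1. Expanding in an orthonormal basis and using inequality (12) again gives

$$
\sup_{PWg^2\le1}|(P_n-P)W\mathbf z^*g|=o_p(1).
$$

Over the same set,

$$
|PW\mathbf z^*g|\le C\|(W-w)\mathbf z^*\|_2+C\sum_l\|E(w\mathbf z^*\mid\tilde{\mathbf u}_l)\|_2 .
$$

The first term tends to zero in probability, because the weights are bounded and converge. For the second, $fw\mathbf z^*$ has conditional mean zero given $\mathbf u_l$ under the uniform law. That law is invariant under rotations of $\mathbf x_l$, and rotations act continuously on its $L^2$ space. The conditional mean given $\tilde{\mathbf u}_l$ therefore tends to zero in $L^2$, and condition 1 transfers this to $P$. This proves equation (11).

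**Conclusion.** Let $\hat\theta$ stack the $\hat\Theta_l$. By equations (10) and (11), $P_nW\hat{\mathbf z}\hat{\mathbf z}^{\rm T}\to\mathcal I$ in probability and

$$
\hat\theta-\theta^0=(P_nW\hat{\mathbf z}\hat{\mathbf z}^{\rm T})^{-1}P_nW\hat{\mathbf z}\varepsilon+o_p(n^{-1/2}).
$$

The vector $W\hat{\mathbf z}$ depends only on the pilot sample and the covariates. A conditional variance calculation therefore allows it to be replaced by $w\mathbf z^*$, giving

$$
\hat\theta-\theta^0=\mathcal I^{-1}P_n\mathbf S_{\rm eff}+o_p(n^{-1/2}).
$$

Finally, the coordinate of the $l$th reported subspace at the truth is

$$
\alpha_l^{\rm T}\tilde\alpha_l(\hat\Theta_l-\Theta_l^0)\{\beta_l^{\rm T}(\tilde\beta_l+\tilde\alpha_l\hat\Theta_l)\}^{-1}=\hat\Theta_l-\Theta_l^0+o_p(n^{-1/2}).
$$

The central limit theorem completes the proof. ∎
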